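\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ESS}{\mathrm{ESS}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Coverage-Gap Bound for Regime-Aware Conformal Calibration,
with a Corrected Localization Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A forecaster who builds an interval from weighted past errors needs to know how far its
coverage can be from the working level. Oancea (2026) states a bound on this gap and argues for
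it through a five-term decomposition and a weighted Dvoretzky--Kiefer--Wolfowitz inequality. We
give a proof that consists of one equivalence between events and Hoeffding's inequality. It
keeps the stated sampling constant, removes three nuisance terms and needs no lower bound on the
score density. The statement requires one correction: it is false as printed, even for
independent and identically distributed data, because the bandwidth need not bound the weighted
mean distance to the test point. We prove the bound with that distance in place of the bandwidth
and recover the stated rates. If the level is computed from the calibration scores themselves, or
coverage is averaged over the test covariate, our bound has one extra term, twice the inverse
square root of the effective sample size.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}
When economic conditions change, some past forecast errors say more about the next error than
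others do. Weighted conformal methods exploit this by calibrating an interval on a weighted
quantile of the errors. The DRACP method of \citet{oancea} uses a product of four weights, for
recency, covariate shift, proximity and regime. Its main theoretical result, Theorem~1 of that
paper, bounds the resulting coverage gap. We call it the \emph{stated bound}.

The original argument compares the weighted empirical distribution of the scores with the test
distribution at every threshold, passing through oracle weights and a localized population law.
This paper avoids that comparison. Coverage is at most $u$ exactly when a certain weighted count
of independent events reaches the working level. The mean of the count is close to $u$, and
Hoeffding's inequality at two values of $u$ finishes the proof. The argument is the same for all
weights, so the errors in estimating density ratios and regimes never enter.

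The stated bound cannot be proved word for word, because Proposition~\ref{prop:false} refutes it.
Its derivation treats the first moment $\rho_t$ of the weights as if it were at most the bandwidth
$h_t$. Theorem~\ref{thm:gap} proves the bound with $\rho_t$ in place of $h_t$, with the same
constants and three fewer terms, when the level and the test covariate are part of the
conditioning information. Proposition~\ref{prop:reach} compares $\rho_t$ with $h_t$, and
Corollary~\ref{cor:rates} gives the rates. For a level that depends on the calibration scores, and
for coverage averaged over the test covariate, we fall short of the stated sampling constant by
the additive term in Proposition~\ref{prop:all}.

Section~\ref{sec:related} reviews earlier arguments, Section~\ref{sec:method} fixes notation,
Section~\ref{sec:theory} states the results and Section~\ref{sec:disc} discusses their scope.

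\section{Related work}
\label{sec:related}
We group earlier results by how they handle sampling error and bias. Below, $\ESS$ is the
effective sample size of the weights and $\eta$ is a failure probability.

\subsection{Calibration-conditional coverage}
For split conformal prediction with $m$ independent and identically distributed scores,
\citet{vovk} showed that coverage given the calibration sample falls more than $\varepsilon$ below
its target with probability at most $e^{-2m\varepsilon^2}$. The proof needs concentration at a
single population quantile; see also \citet{duchi}. \citet{pournaderi} carries this device over to
likelihood-ratio weights, replacing the uniform argument of \citet{px}. \citet{yang} apply
Hoeffding's inequality at two endpoints to a weighted quantile of conditionally independent
residuals. Our concentration step is this device, and we claim no novelty for it.

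\subsection{Weighting and localization}
The weighted quantile with an atom at infinity is due to \citet{tibshirani}. \citet{barber} bound
the coverage loss of fixed weights by a weighted sum of total-variation distances. \citet{guan}
analyzes kernel weights under a Lipschitz condition, using the probability integral transform of
the test score, and \citet{conrad} give finite-sample guarantees for randomized localization.
For recency and regime weights, \citet{schmitt} deduces from \citet{barber} a lower bound on
coverage averaged over the calibration scores. His bias term contains the weighted mean distance
to the test point, and he notes that it is of the order of the bandwidth when the weights
concentrate at that scale.

\subsection{Uniform concentration and adaptive levels}
The sampling term in the stated bound has the constant of \citet{massart}, whose inequality
concerns equal weights and identical distributions. \citet{oancea} uses a version for unequal
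weights without proof or reference. Given the covariates, the scores also have different laws,
and we know of no proof of that version.

The closest proved result that we know is Theorem~1 of \citet{opoku}. It conditions on the
features, bounds the bias by the weighted mean distance, and adds the jump of the empirical
distribution at the quantile. A grid argument controls the whole weighted distribution function
and gives the sampling term
\begin{equation}
 \sqrt{\frac{\log(4J/\eta)}{2\,\ESS}}+\frac1J ,\qquad J\ge2 .
 \label{eq:ob}
\end{equation}
That theorem already has no nuisance-estimation terms, and it allows levels chosen by feedback,
as in \citet{gibbs}. For \eqref{eq:ob} to vanish, $J$ must grow, so it loses a logarithmic factor
against the stated bound. Our conditioning and our bias term follow these authors and
\citet{schmitt}.

\section{Regime-aware calibration and the stated bound}
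\label{sec:method}
Fix a forecast date $t$. The index $i$ runs over the calibration dates $t-m,\dots,t-1$.
Covariates lie in $\R^d$ and are taken to be already standardized. The score of an observation
$(X,Y)$ is $S=|Y-\widehat\mu(X)|/\widehat\sigma(X)$, where $\widehat\mu$ and $\widehat\sigma$ were
fitted earlier. Given weights $w_i\ge0$ with $W=\sum_iw_i>0$, put
\[
 \bar w_i=\frac{w_i}{1+W},\qquad \bar w_t=\frac1{1+W},\qquad
 \ESS_t=\frac{W^2}{\sum_iw_i^2}.
\]
Thus $\ESS_t\ge1$ and $\sum_i\bar w_i^2\le1/\ESS_t$. For a working level $\alpha_t\in[0,1)$, the
radius is
\begin{equation}
 q_t=\inf\Big\{s\in\R:\ \sum_i\bar w_i\ind\{S_i\le s\}\ge1-\alpha_t\Big\},
 \qquad\inf\emptyset=+\infty .
 \label{eq:q}
\end{equation}
The interval $C_t=[\widehat\mu(X_t)\pm q_t\widehat\sigma(X_t)]$ contains $Y_t$ exactly when
$S_t\le q_t$. DRACP uses the weights
\begin{equation}
 w_i=g_i\exp\Big(-\frac{\|X_i-X_t\|^2}{2h_t^2}\Big),\qquad
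 g_i=\lambda^{t-i}\,\widetilde r_t(X_i)\,
 \big(\widehat{\bm\pi}(X_i)^\top\widehat{\bm\pi}(X_t)\big)^\beta .
 \label{eq:w}
\end{equation}
Here $\lambda\in(0,1]$ and $\beta\ge0$. The function $\widetilde r_t$ estimates the covariate
density ratio $r_t$ and is clipped to $[r_{\min},r_{\max}]\subset(0,\infty)$, and
$\widehat{\bm\pi}(x)$ is an estimated probability vector over $K$ regimes.

Write
\[
 \varepsilon_t(\eta)=\sqrt{\frac{\log(2/\eta)}{2\,\ESS_t}},\qquad \eta\in(0,1).
\]
The stated bound asserts that, with probability at least $1-\eta$,
\begin{equation}
 \big|\text{coverage}-(1-\alpha_t)\big|\le
 \delta^r_t+\delta^c_t+\delta^g_t+Lh_t+\Delta_t+\varepsilon_t(\eta)+\bar w_{\max}.
 \label{eq:stated}
\end{equation}
The nonnegative nuisance terms are $\delta^r_t=\E_{\rm cal}|\widetilde r_t-r_t|$,
$\delta^c_t=\E_{\rm cal}(r_t-\widetilde r_t)_+$ and the $L^1$ error $\delta^g_t$ of the regime
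posteriors. The constants $L$ and $\Delta_t$ are those of Assumption~\ref{ass} below, and
$\bar w_{\max}$ is the largest normalized weight. The theorem makes two further assertions. The
bound does not vanish for fixed $\lambda<1$. If instead $\ESS_t\to\infty$, clipping is
asymptotically inactive, $\delta^r_t$ and $\delta^g_t$ decay with exponents $\beta_r$ and
$\beta_g$, and $h_t\asymp\ESS_t^{-1/(d+2)}$, the gap is
\begin{equation}
 O\big(\ESS_t^{-\min(\beta_r,\,\beta_g,\,1/(d+2))}+\bar w_{\max}+\Delta_t\big).
 \label{eq:statedrate}
\end{equation}

\section{Theoretical properties}
\label{sec:theory}
We first show that \eqref{eq:stated} needs a correction. We then state the corrected bound, its
rates, and an extension. The proofs are collected in \ref{app:proofs}.

\begin{proposition}[Failure of the bound as printed]
\label{prop:false}
For every $d\ge50$ there is a model with independent and identically distributed observations,
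conditional score densities at least $0.05$ on their common support $[0,2]$, and weights
\eqref{eq:w}, such that
\[
 \delta^r_t=\delta^c_t=\delta^g_t=\Delta_t=0,\qquad h_t=1,\qquad L=d^{-1/2},\qquad\alpha_t=0.1,
\]
and the following holds as $m\to\infty$. The right side of \eqref{eq:stated} tends to
$d^{-1/2}<0.15$. With probability tending to one, coverage given $X_t$ is at most $0.05$ on a set
of values of $X_t$ of probability $1/2$, and coverage averaged over $X_t$ is at most $0.525$.
\end{proposition}

\begin{remark}[The correction]
\label{rem:correction}
Thus \eqref{eq:stated} fails whether or not coverage is conditional on $X_t$, and no absolute
constant in front of $Lh_t$ repairs it. The original proof obtains $Lh_t$ from the first moment of
the kernel. The moment that matters is that of the realized weights,
\[
 \rho_t=\sum_i\bar w_i\,\|X_i-X_t\| ,
\]
which we call their \emph{reach}. We also read $\bar w_{\max}$ as including the test weight
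$\bar w_t$, and this is necessary too. If every $w_i$ equals $1/m$ and $\alpha_t=0.1$, then
$q_t=+\infty$ and the gap is $0.1$ even when all bias terms are zero, while
$\varepsilon_t(\eta)$ and $\max_i\bar w_i$ tend to zero.
\end{remark}

\begin{assumption}[Independence and regularity]
\label{ass}
The fitted models, the covariates $X_i$ and $X_t$, and the weights are measurable with respect to
a $\sigma$-algebra $\cG$. Given $\cG$:
(i) the scores $S_i$ and $S_t$ are independent, with laws $F^{\rm cal}_{X_i}$ and
$F^{\rm test}_{X_t}$;
(ii) the test law has no atoms;
(iii) at least one of $x\mapsto F^{\rm cal}_x$ and $x\mapsto F^{\rm test}_x$ is $L$-Lipschitz in
total variation;
(iv) $\sup_x\TV(F^{\rm cal}_x,F^{\rm test}_x)\le\Delta_t$.
\end{assumption}

Here $\TV(P,Q)=\sup_B|P(B)-Q(B)|$. Condition (i) makes precise the independent case to which
\citet[Remark~2]{oancea} restricts the stated bound. Conditions (iii) and (iv) are taken from that
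paper, and (ii) is all we retain of its density assumption. Define
\[
 c_t=\Prob\{Y_t\in C_t\mid\cG,(S_i)_i\},\qquad b_t=\min\{1,L\rho_t\}+\Delta_t .
\]

\begin{theorem}[Finite-sample coverage gap]
\label{thm:gap}
Let Assumption~\ref{ass} hold, with arbitrary weights. Probabilities are conditional on $\cG$.

\emph{(a)} If $\alpha_t$ is $\cG$-measurable, then with probability at least $1-\eta$,
\begin{equation}
 -b_t-\varepsilon_t(\eta)\ \le\ c_t-(1-\alpha_t)\ \le\ b_t+\varepsilon_t(\eta)+\bar w_t .
 \label{eq:gap}
\end{equation}

\emph{(b)} For any $\cG$-measurable integer $J\ge1$, with probability at least $1-\eta$,
inequality \eqref{eq:gap} holds for all $\alpha_t\in[0,1)$ at once if $\varepsilon_t(\eta)$ is
replaced by $\varepsilon_t(\eta/J)+1/J$.
\end{theorem}

\begin{remark}
Part (a) is the corrected form of \eqref{eq:stated}. The nuisance terms are absent because the
fitted weights are simply numbers once $\cG$ is given. A poor estimate can increase $\rho_t$ or
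$\bar w_t$, or reduce $\ESS_t$, and all three are observed. Part (b) follows from (a) by
monotonicity. It recovers a bound of the type \eqref{eq:ob} and applies to any controller.
\end{remark}

The next result is needed only to express the bound in terms of the bandwidth.

\begin{proposition}[Reach and bandwidth]
\label{prop:reach}
Let the weights be given by \eqref{eq:w}.

\emph{(a)} For every configuration of covariates,
\[
 \rho_t\le\kappa_th_t,\qquad \kappa_t=\sqrt{2\log\frac{1+\sum_ig_i}{1+\sum_iw_i}} .
\]

\emph{(b)} Condition on the fitted functions. Suppose that the covariates are then independent,
with $X_i\sim P$ and $X_t\sim r_t\,\mathrm dP$, and that $h\le h_t\le Ah$ for constants $h,A>0$.
Then, whatever the law $P$,
\[
 \E\min\{1,s\rho_t\}\le Csh+\delta^c_t\qquad\text{for all }s>0,
\]
where $C$ depends only on $d,K,\beta,A,r_{\min},r_{\max}$.
\end{proposition}

The condition on $h_t$ in (b) holds when the bandwidth is chosen, as in DRACP, from a finite grid;
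$A$ is then the ratio of its endpoints.

\begin{corollary}[The stated bound and its rates]
\label{cor:rates}
Let Assumption~\ref{ass} hold, with the weights \eqref{eq:w}.

\emph{(a)} Let $\alpha_t$ be $\cG$-measurable. If $\rho_t\le h_t$, then \eqref{eq:stated} holds
for $c_t$, even with $\delta^r_t,\delta^c_t,\delta^g_t$ deleted. In all cases this is true with
$\kappa_tLh_t$ in place of $Lh_t$.

\emph{(b)} Fix $L$ and $\eta$, let $h_t\asymp\ESS_t^{-1/(d+2)}$, and allow $\alpha_t$ to depend on
the calibration scores. If $\rho_t=O(h_t)$, then with probability at least $1-\eta$,
\[
 |c_t-(1-\alpha_t)|\le O\big(\ESS_t^{-1/(d+2)}\big)+\bar w_t+\Delta_t ,
\]
which implies \eqref{eq:statedrate} for all $\beta_r,\beta_g$. In the setting of
Proposition~\ref{prop:reach}(b), with $C$ bounded and $\delta^c_t\to0$, the same holds with $O_P$
in place of $O$ and with no hypothesis on $\rho_t$.

\emph{(c)} For fixed $\lambda<1$, $\bar w_t$ stays bounded away from zero as $m\to\infty$, so the
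bound does not vanish. For purely geometric weights, $\ESS_t\to(1+\lambda)/(1-\lambda)$.
\end{corollary}

The last result is not used above. It removes the logarithmic loss from
Theorem~\ref{thm:gap}(b) and also treats coverage averaged over the test covariate.

\begin{proposition}[Feedback levels and marginal coverage]
\label{prop:all}
Let Assumption~\ref{ass} hold with $\cG=\sigma(\cG_0,X_t)$, where $X_t$ is independent of the
calibration scores given $\cG_0$. Let $\alpha_t\in[0,1)$ be any function of $\cG_0$ and the
calibration scores. With probability at least $1-\eta$ given $\cG_0$,
\[
 \big|\Prob\{Y_t\in C_t\mid\cG_0,(S_i)_i\}-(1-\alpha_t)\big|\le
 \E\Big[b_t+\varepsilon_t(\eta)+\bar w_t+\frac2{\sqrt{\ESS_t}}\ \Big|\ \cG_0\Big].
\]
\end{proposition}

\begin{remark}[Two readings of coverage]
The original proof begins with coverage conditional on $X_t$, and the right side of
\eqref{eq:stated} depends on $X_t$. It ends by describing coverage as marginal.
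Proposition~\ref{prop:all} covers both readings, since $\cG_0=\cG$ is allowed. In the marginal
reading, Proposition~\ref{prop:reach}(b) with $s=L$ bounds the mean of $b_t$ by
$CLh+\delta^c_t+\Delta_t$. The clipping bias is thus the only nuisance error that appears in any of
our bounds.
\end{remark}

\section{Discussion}
\label{sec:disc}

\subsection{What the proof avoids}
The proof of Theorem~\ref{thm:gap}(a) has no oracle weights and no intermediate distributions,
because each calibration law is compared directly with the test law. It has no uniform
concentration inequality, because it examines two fixed values of $u$. It has no analysis of the
jump at the quantile, because its starting equivalence is exact. The argument of \citet{oancea}
needs all three steps, and that of \citet{opoku} needs the last two. The only outside result used
for Theorem~\ref{thm:gap} is Hoeffding's inequality.

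\subsection{Limitations}
The DRACP controller computes $\alpha_t$ from past coverage errors, so in the running algorithm the
level depends on the calibration scores. In that case, and for marginal coverage, our sampling
term exceeds the stated one by $2/\sqrt{\ESS_t}$. This does not change the order of the term, but
we have not shown that the excess is necessary.

Like the stated bound, our results assume conditionally independent scores. This assumption
generally fails when the covariates contain lagged outcomes, since later covariates then reveal
earlier scores. Proposition~\ref{prop:reach}(b) additionally needs independent covariates given
the fitted functions, which in practice means fitting on separate data.

\section{Conclusion}
\label{sec:concl}
The coverage gap of a weighted conformal interval is controlled by the reach of its weights, their
effective size, the test atom and the conditional drift. One equivalence and Hoeffding's
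inequality prove this with the sampling constant stated for DRACP. The bandwidth can stand in for
the reach only up to a factor, and that factor must grow with the dimension.

\appendix
\section{Proofs}
\label{app:proofs}
The proofs follow the order of Section~\ref{sec:theory}. That of Theorem~\ref{thm:gap} can be read
on its own. It uses the inequality of \citet{hoeffding}: if $Z$ is a sum of independent variables
with values in $[0,v_i]$, then each of the events $\{\pm(Z-\E Z)\ge z\}$, $z>0$, has probability at
most $\exp(-2z^2/\sum_iv_i^2)$.

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Let $X=0$ with probability $1/2$, and otherwise let $X$ be uniform on the vertices $\{-1,1\}^d$.
Given $X=x$, let $S$ have density $\theta(x)$ on $[0,1]$ and $1-\theta(x)$ on $(1,2]$, where
\[
 \theta(x)=0.95-0.9\min\{1,\|x\|/\sqrt d\}.
\]
Take $Y=S$, $\widehat\mu=0$ and $\widehat\sigma=1$. The laws at $x$ and $x'$ are at
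total-variation distance $|\theta(x)-\theta(x')|\le d^{-1/2}\|x-x'\|$. Choose $\lambda=1$,
$\widetilde r_t=r_t=1$, $K=1$ and $h_t=1$. (Standardizing would rescale all coordinates equally
and leave $Lh_t$ unchanged.) All weights lie in $[e^{-2d},1]$, so $\ESS_t\to\infty$ and
$\bar w_{\max}\to0$. The right side of \eqref{eq:stated} therefore tends to $d^{-1/2}$.

Suppose that $X_t$ is a vertex. By the law of large numbers, the total weight of the calibration
points at vertices, divided by that of the points at the origin, tends in probability to
\[
 \frac{\big((1+e^{-2})/2\big)^d}{e^{-d/2}}=\big(e^{-1/2}\cosh1\big)^d<0.94^{50}<0.05 .
\]
Since $\theta(0)=0.95$, the limit of $\sum_i\bar w_i\ind\{S_i\le1\}$ is at least
$0.95/1.05>0.9$. With probability tending to one, therefore, $q_t\le1$ at each of the finitely many
vertices. Coverage at a vertex is then at most $\theta(X_t)=0.05$, and its average over $X_t$ is at
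most $(1+0.05)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
(a) Condition on $\cG$, and write $a=1-\alpha_t$ and $\varepsilon=\varepsilon_t(\eta)$. Let $G$ be
the distribution function of $S_t$, with $G(+\infty)=1$, so that $c_t=G(q_t)$. Put
\[
 N(u)=\sum_i\bar w_i\ind\{G(S_i)\le u\}.
\]
For $0\le u<1$,
\begin{equation}
 c_t\le u\iff N(u)\ge a .
 \label{eq:iff}
\end{equation}
Indeed, if $G(q_t)\le u$, then $q_t$ is finite, and the scores $S_i\le q_t$ carry weight at least
$a$ and are all counted in $N(u)$. Conversely, if $N(u)\ge a$, then the largest score counted in
$N(u)$ is at least $q_t$, so $G(q_t)\le u$.

Since $G$ is continuous, $\Prob\{G(S_t)\le u\}=u$. By (iii) and (iv), $\Prob\{G(S_i)\le u\}$
differs from this by at most $L\|X_i-X_t\|+\Delta_t$, and also by at most $1$. Summing with the
weights $\bar w_i$, whose total is $1-\bar w_t$, gives
\begin{equation}
 u-b_t-\bar w_t\ \le\ \E N(u)\ \le\ u+b_t .
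 \label{eq:mean}
\end{equation}

Let $u_-=a-b_t-\varepsilon$ and $u_+=a+b_t+\bar w_t+\varepsilon$. The events $\{c_t<u_-\}$ and
$\{c_t>u_+\}$ are empty unless the respective endpoint lies in $(0,1)$. When it does,
\eqref{eq:iff} and \eqref{eq:mean} give
\begin{align*}
 c_t<u_-&\ \Longrightarrow\ N(u_-)\ge a\ge\E N(u_-)+\varepsilon,\\
 c_t>u_+&\ \Longrightarrow\ N(u_+)<a\le\E N(u_+)-\varepsilon .
\end{align*}
By Hoeffding's inequality, each event has probability at most
$\exp(-2\varepsilon^2\ESS_t)=\eta/2$.

(b) Apply (a), with $\eta/J$ in place of $\eta$, at $a=1/J,2/J,\dots,1$. Coverage is nonnegative
and nondecreasing in $a$, so rounding any $a\in(0,1]$ up or down to a multiple of $1/J$ costs at
most $1/J$.
\end{proof}

\noindent\emph{Note.} Condition (ii) may be replaced by the absence of atoms in the calibration
laws. For $0<u<1$ the half-line $\{G\le u\}$ has an endpoint $s$ with $G(s-)\le u\le G(s)$. Its
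probability under the law of $S_i$ equals both $\Prob\{S_i<s\}$ and $\Prob\{S_i\le s\}$. Comparing
these with $G(s-)$ and $G(s)$ gives \eqref{eq:mean} again.

\begin{proof}[Proof of Proposition~\ref{prop:reach}]
(a) Let $Z$ equal $\|X_i-X_t\|$ with probability $\bar w_i$ and $0$ with probability $\bar w_t$.
Its mean is $\rho_t$, so Jensen's inequality gives
\[
 e^{\rho_t^2/(2h_t^2)}\le\E\,e^{Z^2/(2h_t^2)}=\frac{1+\sum_ig_i}{1+W}.
\]

(b) We adapt the covering argument for kernel regression of \citet{dw} and \citet{ss}. Tile $\R^d$
by cubes of diameter $h$. Split each cube into at most $K$ cells according to the most probable
regime under $\widehat{\bm\pi}$, breaking ties by index. Fix $X_t=x$ in a cell $B$ with
$p=P(B)>0$; this covers almost every $x$. Put
\[
 \ell_i=\lambda^{t-i},\qquad \xi_i=\ind\{X_i\in B\},\qquad T_i=\sum_{j\ne i}\ell_j\xi_j,\qquad
 \phi(z)=ze^{-z^2/(2A^2)}.
\]
If $X_j\in B$, then $w_j\ge c\,\ell_j$, where $c=\min\{1,r_{\min}e^{-1/2}K^{-2\beta}\}$. Hence
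\[
 \rho_t\le\frac{r_{\max}h}{c}\sum_i\frac{\ell_i\,\phi(\|X_i-x\|/h)}{1+T_i}.
\]
The variable $T_i$ is independent of $X_i$, and $1+T_i\ge\sum_j\ell_j\xi_j$. Therefore
\[
 p\sum_i\E\frac{\ell_i}{1+T_i}=\E\sum_i\frac{\ell_i\xi_i}{1+T_i}\le1 ,
\]
and, by the same independence,
\[
 \E[\rho_t\mid X_t=x]\le\frac{r_{\max}h}{c}\,\psi(x),\qquad
 \psi(x)=\frac1p\int\phi(\|y-x\|/h)\,P(\mathrm dy).
\]
Integration over each cell cancels the factor $1/p$:
\[
 \int\psi\,\mathrm dP\le\sup_y\sum_B\sup_{x\in B}\phi(\|y-x\|/h)\le K\,C(d,A).
\]
The last bound holds because $\phi$ has Gaussian decay, while at most $C(d)k^d$ cubes lie within
distance $kh$ of $y$ for each integer $k\ge1$. Finally,
$r_t\le r_{\max}+(r_t-\widetilde r_t)_+$. So every $f$ with values in $[0,1]$ satisfies
$\int fr_t\,\mathrm dP\le r_{\max}\int f\,\mathrm dP+\delta^c_t$. Take
$f=\min\{1,s\,r_{\max}h\,\psi/c\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
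(a) Combine Theorem~\ref{thm:gap}(a) with $\bar w_t\le\bar w_{\max}$ and
Proposition~\ref{prop:reach}(a).

(b) Take $J=\lceil\ESS_t\rceil$ in Theorem~\ref{thm:gap}(b). Then
$\varepsilon_t(\eta/J)+1/J=O(\ESS_t^{-1/3})$, and $1/3\ge1/(d+2)$. The remaining term
$L\rho_t$ is $O(h_t)$. For the last claim, Proposition~\ref{prop:reach}(b) with $s=1/(Mh)$ gives
$\Prob\{\rho_t>Mh_t\}\le C/M+\delta^c_t$ for every $M>0$, so $\rho_t=O_P(h_t)$.

(c) We have $W\le r_{\max}\lambda/(1-\lambda)$ for every $m$, and $\bar w_t=1/(1+W)$. For
$w_i=\lambda^{t-i}$, summing two geometric series gives
$\ESS_t=\frac{1+\lambda}{1-\lambda}\cdot\frac{1-\lambda^m}{1+\lambda^m}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
We use the standard symmetrization argument \citep{vw} and two classical inequalities.
L\'evy's inequality says that the partial sums $R_k$ of independent symmetric variables satisfy
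$\Prob\{\max_{k\le m}R_k\ge z\}\le2\Prob\{R_m\ge z\}$ for $z>0$. The inequality of
\citet{mcdiarmid} says that Hoeffding's bound holds for any function $Z$ of independent variables
that changes by at most $v_i$ when only the $i$th variable changes.

Let $D^\pm=\sup_{0\le u\le1}\pm\big(N(u)-\E[N(u)\mid\cG]\big)$. Both are nonnegative, as $u=1$
shows. Apply \eqref{eq:iff} and \eqref{eq:mean} at $u=c_t$ if $c_t<1$, and as $u\uparrow c_t$ if
$c_t>0$. At every level this yields
\begin{equation}
 -b_t-D^+\le c_t-(1-\alpha_t)\le b_t+\bar w_t+D^- ,
 \label{eq:sandwich}
\end{equation}
the excluded cases being trivial.

Condition on $\cG$, and let $\sigma_i$ be independent random signs. Replace the mean of $N$ by an
independent copy, using Jensen's inequality, and multiply the resulting symmetric differences by
the $\sigma_i$. This gives
\[
 \E D^\pm\le2\,\E\sup_u\sum_i\sigma_i\bar w_i\ind\{G(S_i)\le u\}.
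\]
Given the scores, the supremum is at most $\max_{0\le k\le m}R_k$, where $R_k$ are the partial sums
of the $\sigma_i\bar w_i$ in increasing order of score. By L\'evy's inequality this maximum has
mean at most $\E|R_m|\le\ESS_t^{-1/2}$. Thus $\E[D^\pm\mid\cG]\le2\,\ESS_t^{-1/2}$.

Now condition only on $\cG_0$. The calibration scores are independent of $X_t$, so they keep the
product law they have given $\cG$. Let $\bar D^\pm$ be the average of $D^\pm$ over $X_t$ with the
scores held fixed, and let $v=\E[\ESS_t^{-1/2}\mid\cG_0]$. Then $\bar D^\pm$ has mean at most $2v$.
Changing $S_i$ changes it by at most $v_i=\E[\bar w_i\mid\cG_0]$, and $\sum_iv_i^2\le v^2$ by
convexity of the Euclidean norm. By McDiarmid's inequality, with probability at least $1-\eta$ both
$\bar D^+$ and $\bar D^-$ are at most $2v+v\sqrt{\log(2/\eta)/2}$. Averaging \eqref{eq:sandwich}
over $X_t$ completes the proof.
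\end{proof}

\end{document}
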